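# Multi-Task Extreme Learning Machines at High Accuracy: Gathering the Gram Matrices Is Nearly Optimal on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task learning with extreme learning machines (ELMs), $m$ agents with $L$ common hidden nodes learn a shared $r$-dimensional subspace and private output weights. Ye, Xiao and Skoglund proposed to reach a stationary point of this problem by exchanging $L\times r$ matrices. We determine, up to polylogarithmic factors, how many bits this goal requires in the worst case at high accuracy. On every connected network $\mathcal G$ the answer is $\tilde\Theta(\sigma(\mathcal G)L^2)$, where $\sigma(\mathcal G)$ is the least total distance from one agent to all the others. This is the cost of routing every Gram matrix to one agent. The lower bound holds for all randomized protocols, already for $r=1$.

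We assume sigmoid nodes with linearly independent weights, at least polylogarithmic $m$ and $L$, and $r\le\min\{m,L\}/2$. With the regularization normalized to one, the label size and the inverse accuracy are $2^{\mathrm{polylog}(mL)}$. Since the origin is always stationary, we also require an objective value of at most twice the optimum plus one. On our hard instances a publicly known point meets this requirement.

## I. Introduction

Multi-task learning (MTL) lets related tasks compensate for a shortage of samples by sharing a representation. When the tasks reside on different machines, this representation has to be learned over a network. The simplest method is to send the sufficient statistics of every task to one machine. Iterative decentralized methods are meant to communicate less, and it is natural to ask how much they can save.

In [1], each task is an ELM [2], and the output weights of task $t$ are factored as $UA_t$, with $U$ shared and $A_t$ private. The algorithms DMTL-ELM and FO-DMTL-ELM of [1] exchange only local copies of $U$, and their target is a stationary point. The communication load is examined there by experiments. Here we study the least load with which any method can reach this target.

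In [3], [4], lower bounds for decentralized nonconvex optimization are proved for classes of oracle-based methods and general smooth objectives. In [5], [6], bit lower bounds are proved for unrestricted protocols. For least squares in dimension $L$ with $m$ machines and a coordinator, the bound of [6] is $\tilde\Omega(mL+L^2)$. In [7] it is matched, even at high accuracy. Hence for a single task it is wasteful to send all the Gram matrices.

Communication lower bounds for local solutions are given in [8], [9]. In [8], local search for the sum of two arbitrary functions on a grid with $N$ points is shown to need $\Omega(\sqrt N)$ bits. In [9], a polynomial bound is obtained for mixed equilibria of potential games. These results do not apply to the structured objective of [1]. They are also polynomially smaller than the input length, whereas proving that gathering is optimal requires a nearly linear bound.

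Our proof follows the outline of [8], [9]. A hidden path is embedded in a potential, as in [10], [11], and a query bound is transferred to communication by a lifting theorem [12]. Alternating registers and penalties of separated magnitudes appear in [9], and circuits are simulated by quadratic penalties in [13]. The quantity $\sigma(\mathcal G)$ and the use of many cuts come from [14]. What we add is a path problem of nearly linear complexity, and a way to store $\tilde\Omega(L^2)$ of its bits in each regression task. The main contributions, all under the assumptions stated in the abstract, are as follows.

- We prove that $\tilde\Omega(kL^2)$ bits must cross any cut with $k\ge\mathrm{polylog}(mL)$ agents on each side. Thus the statistics of different tasks cannot be merged inside the network.
- We prove that the total cost is $\tilde\Theta(\sigma(\mathcal G)L^2)$ on every connected network. Compared with a single-task ELM, private output weights cost an additional factor $\tilde\Omega(\min\{m,L\})$ on a star and $\tilde\Omega(m)$ on a ring.
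- We deduce that any method which exchanges one $L\times r$ matrix per link and iteration, with entries of polylogarithmic length, needs $\tilde\Omega(L/r)$ iterations on a star and $\tilde\Omega(mL/r)$ on a ring.

Section II defines the problem and gives the upper bound. Section III proves the lower bound, Section IV compares communication loads, and Section V concludes. The lemmas are proved in the appendices.

## II. Decentralized Multi-Task ELM and Its Cost

### A. The learning problem

The agents are the $m$ vertices of an undirected graph $\mathcal G$. They share the feature map $\mathbf h(X)=(g(w_lX+b_l))_{l\le L}$, where $X\in\mathbb R^n$ and $g$ is the sigmoid. Agent $t$ holds $N_t$ samples, with feature matrix $H_t\in(0,1)^{N_t\times L}$ and labels $T_t\in\mathbb R^{N_t}$. The objective of [1] is

$$F(U,A)=\frac12\sum_t\|H_tUA_t-T_t\|^2+\frac12\|U\|^2+\frac12\|A\|^2,\tag{1}$$

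where $U\in\mathbb R^{L\times r}$, $A=[A_1,\dots,A_m]\in\mathbb R^{r\times m}$, and the norms are Frobenius norms. Other positive regularization weights reduce to (1) by rescaling $U$, $A$ and the labels. The KKT points of the consensus formulation in [1] are the stationary points of (1). We write $F^*=\min F$ and $\ell=\log_2(mL)$. A tilde hides powers of $\ell$.

**Assumption 1.** The graph $\mathcal G$ is connected, the weights $w_1,\dots,w_L$ are linearly independent, and $1\le r\le\min\{m,L\}/2$.

The weights are almost surely independent if $n\ge L$ and they have a joint density. Under Assumption 1, every matrix with $L$ columns and entries in $(0,1)$ is the feature matrix of some samples.

An instance has *size* $B$ if all $N_t$ and all labels are at most $2^B$ in absolute value. A matrix $U$ is a *$B$-solution* if some $A$ satisfies

$$\|\nabla F(U,A)\|\le2^{-B},\qquad F(U,A)\le2F^*+1.\tag{2}$$

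A condition on the value is needed because $\nabla F(0,0)=0$ for all data.

### B. Protocols

The agents know $\mathcal G$ and the hidden layer. They have shared randomness and unlimited computing power, and they send bits along the edges. Protocols are message driven, so silence carries no information. A protocol is *correct* if, on every instance of size $B$, a designated agent outputs a $B$-solution with probability at least $2/3$. Its *cost* is the worst-case number of bits, summed over all edges. Define

$$\sigma(\mathcal G)=\min_v\sum_t\operatorname{dist}(t,v).$$

**Proposition 1** (Gathering). *Under Assumption 1 and for $B\ge\ell$, a deterministic protocol of cost $O(\sigma(\mathcal G)L^2B)$ gives the same $B$-solution to every agent.*

*Proof.* Up to an additive constant, $F$ is determined by the matrices $H_t^TH_t$ and $H_t^TT_t$. Each agent rounds these to multiples of $2^{-cB}$, for a large constant $c$, and routes them to a vertex attaining $\sigma(\mathcal G)$. Since $2F(0,0)\le2^{4B}$, all minimizers lie in the ball of radius $2^{2B}$. The receiving agent minimizes the rounded objective on this ball and rounds the result to the same precision.

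The point obtained has value at most $F^*+2^{-cB+O(B)}$. The Hessian of $F$ has norm $2^{O(B)}$ on the ball of twice that radius. For large $c$, a gradient of norm above $2^{-B}$ would therefore allow a step to a value below $F^*$. Hence (2) holds. Broadcasting $U$ costs $O(mLrB)$ bits, and $\sigma(\mathcal G)\ge m-1$. ∎

## III. The Lower Bound

### A. Motivation and basics

For $r=1$, minimizing (1) over the private weight of task $t$ leaves the term $-\frac12(T_t^TH_tu)^2/(1+\|H_tu\|^2)$ and a constant. Accordingly, we call

$$\xi\mapsto-\frac{(c^Ty(\xi))^2}{1+\|y(\xi)\|^2}\tag{3}$$

an *atom*, where $c$ is a vector and $y$ is an affine map. We will build a quadratic plus a sum of atoms in which every stationary point discloses the answer to a hard two-party problem.

A number is *moderate* if its absolute value is at most $2^{\ell^{O(1)}}$. A *tolerance* is a number in $(0,1]$ with a moderate reciprocal. We will choose a constant number of parameters in succession, all independent of the parties' inputs. The symbol $\Lambda\ge1$ denotes a moderate bound that may change from line to line. It may depend on parameters already fixed, but not on the parameter being chosen or on the parties' inputs.

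### B. A hidden chain

Let $P=2^\nu\le mL^2$. Consider $3\nu$ tables with $P$ cells each, where a cell holds $O(\nu^2)$ bits. An *address* $S$ selects one cell from each table and is identified with an integer in $[0,P^{3\nu})$. Let $\oplus S$ be the bitwise XOR of the selected cells.

A *chain* is a sequence of addresses $S_1=0,S_2,\dots,S_P$ that uses every cell once. Put $S_0=S_{P+1}=0$. The tables are *valid* if there is a chain with

$$\oplus S_i=(i,\;S_{i-1},\;S_{i+1},\;0^{4\nu^2}),\qquad 1\le i\le P,\tag{4}$$

and the XOR of no other address ends in $4\nu^2$ zeros. Valid tables determine their chain. A path with visible step counters can be shortcut by random sampling in about $\sqrt P$ queries [15]. Splitting each record into XOR shares prevents this.

Alice and Bob hold strings $Y^A$ and $Y^B$ of length $O(P\nu^4)$. Each table bit is the inner product modulo 2 of its own block of $Y^A$ and its own block of $Y^B$. The block length is a large constant times $\nu$.

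**Lemma 1** (Hardness of the chain). *A public-coin protocol that finds $S_P$ with probability at least $0.65$ whenever the tables are valid uses $\Omega(P)$ bits.*

*Proof.* See Appendix A. ∎

### C. From the chain to a smooth function

Let $\Delta=P^{-3\nu-1}/64$ and $\omega=\Delta/4$. Write $p=(\tau,x)\in\mathbb R^3$ with $x=(x_0,x_1)$. Consider a function that depends on the strings and whose variables include $p$. We call it *revealing* if there is a tolerance $\delta$ such that, for valid tables, every point with gradient norm at most $\delta$ satisfies $|x_0-\Delta S_P|<\omega$.

We define a curve $\gamma:\mathbb R\to\mathbb R^2$ by dividing $[\frac12,1]$ into $P$ equal intervals. On the $i$-th interval, coordinate $i\bmod2$ equals $\Delta S_i$. The other coordinate moves from $\Delta S_{i-1}$ to $\Delta S_{i+1}$ with the profile $3s^2-2s^3$, $s\in[0,1]$. The curve is constant on each side of $[\frac12,1]$.

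Let $W(\tau)$ equal $4(\tau+1)^2$ on $[-1,-\frac12]$, $4\tau+3$ on $[-\frac12,1]$, $(2-\tau)^2(18\tau-11)$ on $[1,2]$, and zero elsewhere. Define

$$f(p)=\|p\|^2-W(\tau)\,b(p),\qquad b(p)=\Big(1-\frac{\|x-\gamma(\tau)\|^2}{\omega^2}\Big)_+^2.\tag{5}$$

The gradient of $f$ is Lipschitz with a moderate constant.

**Lemma 2** (Stationary points lie at the end of the chain). *The function $f$ is revealing.*

*Proof.* See Appendix B. ∎

Call a function *Gevrey* if its derivatives satisfy $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^2$. This class contains cutoff functions. On compact sets it is closed under products and under composition with analytic maps.

A *smooth circuit* is a sequence of gates $z_n=g_n(z',z'')$, where $z'$ and $z''$ are inputs or earlier gates. Each $g_n$ belongs to one fixed finite set of compactly supported Gevrey functions on $\mathbb R^2$. By the chain rule, the gates of a circuit of size $\ell^{O(1)}$ have moderate first and second derivatives everywhere.

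**Lemma 3** (Evaluation from few bits). *There is a smooth circuit of size $\ell^{O(1)}$, independent of the strings, with inputs $p\in\mathbb R^3$ and $q\in\mathbb R^J$, where $J\le\ell^{O(1)}$, and with output $\Psi(p,q)$. Each $j\le J$ is assigned one of the two strings, two gates $E_j,\hat E_j\in[0,1]$ and a vector of gates $s_j$. These gates depend only on $p$, and the following hold.*

*(a) $\hat E_j=1$ on the support of $E_j$.*

*(b) On a neighborhood of the support of $\hat E_j$, the vector $s_j$ is locally constant and is the binary position of a bit of the assigned string.*

*(c) Let $q_j^*(p)$ be $E_j(p)$ times this bit, and zero where $E_j=0$. Then $\|p\|^2+\Psi(p,q^*(p))$ is revealing.*

*Proof.* See Appendix C. ∎

### D. From the smooth function to regression tasks

The next lemma is the main step. It stores strings of length $\tilde\Omega(kL^2)$ in fewer than $k$ atoms.

**Lemma 4** (Representation by atoms). *Let $k\le m/2$, and let $k$ and $L$ exceed a sufficiently large fixed power of $\ell$. For some $P\ge kL^2/\ell^{O(1)}$ there is a revealing function*

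$$G(\xi)=\|y_0(\xi)\|^2-\sum_{t=1}^{k-1}\frac{(c_t^Ty_t(\xi))^2}{1+\|y_t(\xi)\|^2}\tag{6}$$

*of at most $L/2-1$ variables. All coefficients are moderate, and each affine map $y_t$ has at most $L$ components. The map $y_0$ is independent of the strings and has an inverse with moderate coefficients. Each atom depends on at most one string.*

*Proof.* See Appendix D. ∎

**Lemma 5** (Realization by an ELM). *Under Assumption 1 and the hypotheses of Lemma 4, there is an instance of (1) with $N_t\le2L$ and moderate labels such that:*

*(a) fewer than $k$ tasks depend on the strings, each on only one of them;*

*(b) for valid tables and $B$ above a fixed power of $\ell$, a fixed map sends every $B$-solution to $S_P$;*

*(c) a point independent of the strings has value at most $1.01F^*$.*

*Proof.* See Appendix E. ∎

By (c), the value condition in (2) can be met on these instances without any communication. The difficulty lies in reaching stationarity.

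### E. Communication analysis

**Lemma 6** (Large distant sets). *A connected graph on $m\ge2$ vertices contains two disjoint sets of equal size $k$, at distance $D$, with $kD=\Omega(\sigma(\mathcal G)/\log m)$.*

*Proof.* See Appendix F. ∎

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, and let $\mathcal V_A,\mathcal V_B$ be disjoint sets of $k$ agents at distance $D$. Suppose that $k,L,B\ge\ell^{C_0}$. Then every correct protocol:*

*(i) sends, in the worst case, at least $kL^2/\ell^{C_0}$ bits across any given cut separating $\mathcal V_A$ from $\mathcal V_B$;*

*(ii) has cost at least $DkL^2/\ell^{C_0}$.*

*Both bounds hold even if all $N_t\le2L$.*

*Proof.* Take the instance of Lemma 5. Place the tasks that depend on $Y^A$ in $\mathcal V_A$, those that depend on $Y^B$ in $\mathcal V_B$, and the others at the remaining agents. Given a separating cut, Alice and Bob each simulate one side. They forward every crossing bit together with the name of its edge. The party who obtains $U$ computes $S_P$ and announces it.

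If at most $\Gamma$ bits cross the cut, this uses $O(\ell\Gamma+\ell^2)$ bits. Lemma 1 and the bound $P\ge kL^2/\ell^{O(1)}$ give (i).

For (ii), let the cost be $\Gamma$. The sets $\{t:\operatorname{dist}(t,\mathcal V_A)<i\}$, $1\le i\le D$, define edge-disjoint separating cuts. The parties choose one uniformly with public coins, and abort if more than $100\Gamma/D$ bits cross it. By Markov's inequality they succeed with probability at least $2/3-1/100>0.65$. Lemma 1 applies again. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. If Assumption 1 holds and $m,L,B\ge\ell^C$, then the least cost $\Gamma^*$ of a correct protocol satisfies*

$$\frac{\sigma(\mathcal G)L^2}{\ell^C}\le\Gamma^*\le O\big(\sigma(\mathcal G)L^2B\big).$$

*In particular, $\Gamma^*=\tilde\Theta(\sigma(\mathcal G)L^2)$ for $\ell^C\le B\le\ell^{O(1)}$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, take the sets of Lemma 6. If $k\ge\ell^{C_0}$, apply Theorem 1(ii). Otherwise $\sigma(\mathcal G)=O(m\ell^{C_0+1})$, since $D\le m$. In that case apply Theorem 1(ii) to any two disjoint sets of $\lfloor m/2\rfloor$ agents. ∎

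## IV. Comparison of Communication Loads

Throughout this section the hypotheses of Theorem 2 hold and $B\le\ell^{O(1)}$.

A decentralized single-task ELM is a ridge regression. Its Gram matrices can be added along a spanning tree, at cost $\tilde O(mL^2)$ on any network. On a star, [7, Theorem 1.8] lowers this to $\tilde O(mL+L^2)$. Table I compares these costs with Theorem 2. The gaps occur already for $r=1$, where each agent has a single private scalar.

**Table I.** Worst-case number of bits at high accuracy.

| Network | $\sigma(\mathcal G)$ | Single-task ELM | Multi-task ELM |
|---|---|---|---|
| Star | $m-1$ | $\tilde O(mL+L^2)$ | $\tilde\Theta(mL^2)$ |
| Square grid | $\Theta(m^{3/2})$ | $\tilde O(mL^2)$ | $\tilde\Theta(m^{3/2}L^2)$ |
| Path or ring | $\Theta(m^2)$ | $\tilde O(mL^2)$ | $\tilde\Theta(m^2L^2)$ |

Now consider any correct method with the message pattern of DMTL-ELM. In each of $K$ iterations, every agent sends its neighbors an $L\times r$ matrix with $B'$ bits per entry. A cut with $e$ edges then carries $2KeLrB'$ bits. A balanced cut can be chosen with $e=2$ on a ring and with $e=\lfloor m/2\rfloor$ on a star. Theorem 1(i) gives

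$$K=\tilde\Omega\Big(\frac{mL}{rB'}\Big)\ \text{ on a ring},\qquad K=\tilde\Omega\Big(\frac{L}{rB'}\Big)\ \text{ on a star}.$$

These bounds hold for every choice of penalties, step sizes and local solvers.

## V. Conclusions

We have shown that, in the worst case and at quasi-polynomial precision, computing a stationary point of (1) that satisfies (2) costs about as much as gathering all Gram matrices at one agent. Under the hypotheses of Theorem 2, no refinement of DMTL-ELM can save more than a polylogarithmic factor over gathering, on any network.

The hard instances have large labels, which is equivalent to weak regularization, and they need input dimension at least $L$. We have not determined the cost at inverse-polynomial accuracy or for input dimension below $L$. The theorems concern optimization and make no claim about test error on random data.

## Appendix A: Proof of Lemma 1

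Draw a uniformly random chain, and fill the cells uniformly subject to (4). Given the chain, any collection of cells that contains no complete $S_i$ is independent and uniform. Thus $\oplus S$ is uniform for every address off the chain. There are $2^{3\nu^2}$ addresses, so the tables are valid with probability at least $1-2^{-\nu^2}$.

Fix a deterministic algorithm that reads $\lfloor P/3\rfloor$ cells. Let $\mathcal E_j$ be the event that its first $j$ reads contain all cells of some $S_i$ with $i>j$.

Compare this with a modified experiment in which the cells of all $S_i$ with $i\ge j$ are independent and uniform. For a fixed chain, a transcript of $j-1$ reads outside $\mathcal E_{j-1}$ has the same probability in both experiments, and it determines the position of read $j$. Hence $\mathcal E_j\setminus\mathcal E_{j-1}$ has the same probability in both.

In the modified experiment, condition on $S_1,\dots,S_j$ and on the tables. For each $i>j$, the coordinates of $S_i$ are still independent and uniform on $P-j$ positions. Therefore

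$$\Pr(\mathcal E_j\setminus\mathcal E_{j-1})\le P\Big(\frac{j}{P-j}\Big)^{3\nu}\le P^{-2}.$$

So the algorithm reads all cells of $S_P$ with probability at most $1/P$. An algorithm that outputs $S_P$ can read its cells with $3\nu$ further reads. Thus the randomized query complexity of finding $S_P$ on valid tables, with error $0.4$, is $\Omega(P)$. We regard this as a search problem $\mathcal S$ in which every output is accepted on invalid tables.

We now use [12, Theorem 1.2] for the inner product on $\lambda$ bits, whose discrepancy is at most $2^{-\lambda/2}$. It gives a constant $c$ such that, for every search problem $\mathcal S$ on $N$ bits and every $\lambda\ge c\log N$,

$$R^{\rm cc}_\epsilon(\mathcal S\circ\mathrm{IP}_\lambda^N)=\Omega\big((R^{\rm dt}_{\epsilon'}(\mathcal S)-O(1))\,\lambda\big),\qquad\epsilon'=\epsilon+2^{-\lambda/16}.$$

Here $R^{\rm cc}$ and $R^{\rm dt}$ denote public-coin communication complexity and randomized query complexity. Taking $\epsilon=0.35$ proves the lemma. ∎

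## Appendix B: Proof of Lemma 2

We have $\|\gamma'\|\le3/64$, and $\|x\|\le1/32$ wherever $b>0$. Suppose that $\|\nabla f(p)\|\le\omega/2$.

If $\tau\le-\frac12$, then $\gamma=0$ and $W'\ge0$. Hence $\partial_\tau f\le-1$, a contradiction.

If $|\tau|\le\frac12$, then $\nabla_xf=(2+4W\sqrt b/\omega^2)\,x$. Hence $\|x\|\le\omega/4$ and $b>\frac12$. This gives $\partial_\tau f=2\tau-4b<-1$, again a contradiction.

So $\tau>\frac12$. Moreover $b>0$, since otherwise $\nabla f=2p$. Suppose that $\tau\le1$. The derivative of $b$ in the direction $(1,\gamma')$ vanishes, so that of $f$ equals $2\tau+2x^T\gamma'-4b$. This has absolute value at most $\omega$, which forces $b\in[\frac15,\frac35]$. Then

$$\|\nabla_xb\|=\frac{4\sqrt b\,(1-\sqrt b)^{1/2}}{\omega}\ge\frac1{2\omega},$$

and $\|\nabla_xf\|\ge W/(2\omega)-2\|x\|>1$, a contradiction.

Therefore $\tau>1$ and $\|x-\gamma(\tau)\|<\omega$. Since $P$ is even, coordinate $0$ of $\gamma(\tau)$ is $\Delta S_P$. ∎

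## Appendix C: Proof of Lemma 3

*Step 1: Evaluation at a dyadic point.* The function $f_0=f-\|p\|^2$ is supported in $[-2,2]^3$ and satisfies $|f_0|\le8$. Given $p$, let $i$ be the index of an interval containing $\tau$, with $i=1$ for $\tau\le\frac12$ and $i=P$ for $\tau\ge1$. Let $S$ be an address nearest to $x_{i\bmod2}/\Delta$. Compute $\oplus S$ by reading $O(\nu^4)$ bits of each string.

If the result has index $i$ and ends in $4\nu^2$ zeros, then $S=S_i$. The record then gives $\gamma(\tau)$ and hence $f_0(p)$. Otherwise $|x_{i\bmod2}-\Delta S_i|\ge\Delta/2$ and $f_0(p)=0$. The positions read depend only on $p$. The computation takes time polynomial in $\nu$ and the bit length of $p$.

*Step 2: Interpolation.* Let $\varphi$ be the convolution of $(1-|s|)_+$ with an even Gevrey probability density on $[-1,1]$. It is supported in $[-2,2]$, and its integer translates reproduce affine functions. Let $h=2^{-\kappa}$. For $a\in\mathbb Z^3$, let $f_a$ be $f_0(ha)$ rounded toward zero to a multiple of $h^2$. Put

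$$f_h(p)=\sum_af_a\prod_{i=1}^3\varphi(p_i/h-a_i).$$

Subtracting the affine Taylor polynomial of $f_0$ at $p$ shows that $\|\nabla f_h-\nabla f_0\|\le\Lambda h$ everywhere. By Lemma 2, $\|p\|^2+f_h$ is revealing for a sufficiently large $\kappa\le\ell^{O(1)}$. Also, $f_h$ is supported in $[-3,3]^3$.

*Step 3: Gates.* We use addition, subtraction, multiplication, the constant $\frac12$, and the finitely many univariate functions named in this appendix. Each is multiplied by a Gevrey cutoff equal to one on $[-20,20]^2$. Note that a product gate outputs zero whenever one input is zero.

Let $\chi$ be the distribution function of a symmetric unimodal Gevrey density on $[\frac14,\frac34]$. Then $\chi(s)-\frac12$ has the sign of $s-\frac12$, and its absolute value is at least $\min\{2|s-\frac12|,\frac12\}$. Hence $\kappa+4$ iterations of $\chi$ compute the indicator of $s>\frac12$ exactly, provided that $s\in[0,1]$ and $|s-\frac12|\ge h/16$.

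*Step 4: Decoding.* Fix $\rho\in\{0,\dots,15\}^3$. Let $a$ be a point of $\rho+16\mathbb Z^3$ nearest to $p/h$, and put $o=p/h-a$. For $\theta\in\{3,\dots,7\}$ let

$$\mathcal R_\theta=\{p:\ \|p\|_\infty\le\theta,\ \|o\|_\infty\le\theta\}.$$

On $\mathcal R_7$, the number $s=(p_i-\rho_ih+8h+8)/16$ lies in $(0,1)$. The fractional part of $s/h$ is $(o_i+8)/16\in[\frac1{16},\frac{15}{16}]$. Thus $\kappa$ steps of $s\mapsto2s-\mathbf 1[s>\frac12]$ are computed exactly by Step 3. The digits produced encode $a_i$, and the remainder gives $o_i$.

For $\theta=3,4,5$ we also compute an envelope $E^{(\theta)}(p)\in[0,1]$ that equals one on $\mathcal R_\theta$ and vanishes outside $\mathcal R_{\theta+1}$. Start from $\cos(\pi(p_i-\rho_ih)/8)$ and apply $s\mapsto2s^2-1$ a total of $\kappa$ times. For $|p_i|\le7$ this gives $\cos(\pi o_i/8)$. Apply a fixed Gevrey step function to this value, multiply by a fixed cutoff in $p_i$, and take the product over $i$.

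*Step 5: Output.* Implement Step 1 at the point $ha$ by a Boolean circuit, using the gates $ss'$ and $1-s$. For each bit that it reads, introduce an input $q_j$ in place of the bit. Let $s_j$ be its position, and put $E_j=E^{(4)}$ and $\hat E_j=E^{(5)}$. Then (a) and (b) hold.

Convert the output bits for $f_a$ to a real number by Horner's rule, and multiply by $E^{(3)}\prod_i\varphi(o_i)$. Let $\Psi$ be the sum of these terms over all $\rho$.

Suppose that $q=q^*(p)$. Wherever $E^{(3)}\ne0$ we have $E^{(4)}=1$, so the circuit for $\rho$ computes $f_a$. Wherever $f_a\prod_i\varphi(o_i)\ne0$ we have $E^{(3)}=1$. Hence $\Psi(p,q^*(p))=f_h(p)$ on all of $\mathbb R^3$, which proves (c). ∎

## Appendix D: Proof of Lemma 4

We need two auxiliary results.

**Lemma 7** (Elimination of a penalty). *Let*

$$\mathcal L(y,z)=K\,(z-z^*(y))^TM(y)(z-z^*(y))+Q(y)+\psi(y,z),$$

*where all functions are smooth and $M$ is symmetric with $M\succeq I/\Lambda$. Suppose that the first derivatives of $M$ and $z^*$, and the first and second derivatives of $\psi$, are bounded by $\Lambda$. If $\|\nabla\mathcal L(y,z)\|\le\delta\le1$, then the gradient of $Q(y)+\psi(y,z^*(y))$ has norm at most $2\Lambda\delta+3\Lambda^5/K$.*

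*Proof.* Put $e=z-z^*(y)$. From $\nabla_z\mathcal L=2KMe+\nabla_z\psi$ we get $\|e\|\le\Lambda^2/K$. Moreover,

$$\nabla_y\mathcal L+(Dz^*)^T\nabla_z\mathcal L=K\,e^T(\nabla M)e+\big[\nabla Q+\nabla_y\psi+(Dz^*)^T\nabla_z\psi\big].$$

The left side has norm at most $2\Lambda\delta$. The first term on the right has norm at most $\Lambda^5/K$. The bracket is within $2\Lambda^2\|e\|$ of the required gradient. ∎

**Lemma 8** (Approximation on the whole space). *Fix a compactly supported Gevrey function $g$ on $\mathbb R^3$. For every tolerance $\delta$, there is a linear combination of $\ell^{O(1)}$ functions $1/(1+\|y(x)\|^2)$ whose gradient is within $\delta$ of $\nabla g$ on all of $\mathbb R^3$. The maps $y:\mathbb R^3\to\mathbb R^3$ are affine, and all coefficients are moderate.*

*Proof.* The map $x\mapsto\varpi=(\varpi_0,\varpi')=(1,x)/(1+\|x\|^2)$ takes values in $[-1,1]^4$ and has bounded Jacobian. We can write $g=\varpi_0\,\bar g(\varpi)$. Here $\bar g$ is $g(\varpi'/\varpi_0)/\varpi_0$ times a Gevrey function of $\varpi_0$ that vanishes below a positive constant and equals one on the image of the support of $g$.

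The function $\bar g(\cos t_0,\dots,\cos t_3)$ is periodic and Gevrey. Repeated integration by parts bounds its Fourier coefficient of index $j$ by $O(e^{-c\sqrt{\|j\|}})$. Truncating the resulting Chebyshev series approximates $\bar g$ in $C^1([-1,1]^4)$ within a small multiple of $\delta$. The truncation has degree $d=O(\log^2(2/\delta))$ in each variable and monomial coefficients $2^{O(d)}$.

A monomial $\varpi^j$ equals $\partial_\alpha^j(1-\alpha^T\varpi)^{-1}/|j|!$ at $\alpha=0$. Replace this derivative by the forward difference quotient with step $s$. The result is $\varpi^j$ times an average of $(1-\alpha^T\varpi)^{-|j|-1}$ over $0\le\alpha\le sj$. For small $s$ it is therefore within $O(sd^3)$ of $\varpi^j$ in $C^1$.

Taking $s=\delta\,2^{-O(d)}$, we approximate $\bar g$ by a combination of $(d+1)^4$ functions $(1-\alpha^T\varpi)^{-1}$, with coefficients $2^{O(d^2)}$. Finally,

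$$\frac{\varpi_0}{1-\alpha^T\varpi}=\frac1{(1-\alpha_0-\|\alpha'\|^2/4)+\|x-\alpha'/2\|^2},$$

and the constant in parentheses is at least $\frac12$. ∎

We now construct $G$. Let $k',L'\ge2$ be powers of two, to be fixed in Step 5. Pad each string with zeros and arrange it as $k'$ binary $L'\times L'$ matrices. Let the constant $R\ge1$ bound the values of all gate functions, with their supports inside $[-R,R]^2$.

*Step 1: Reading a bit by linear maps.* Fix $j\le J$ and put $d=2\log_2L'+1$. Split the position $s_j$ into selectors $s_{j1},\dots,s_{jd}$: first the bits of the column index, then the whole matrix index, and then the bits of the row index. A value $c$ of selector $i$ specifies a linear map $M_{jic}$ as follows.

- In the first $\log_2L'$ layers, the map is $v\mapsto(v,0)$ or $v\mapsto(0,v)$.
- In the middle layer, it is multiplication by matrix number $c$ of the assigned string.
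- In the last $\log_2L'$ layers, it keeps the first or the second half of a vector.

The composition of the selected maps sends the scalar $1$ to the addressed bit.

Introduce a vector variable $v_{ji}$ for the output of each layer. Then $v_j=(v_{j1},\dots,v_{jd})$ has at most $4L'$ coordinates. Put $v_{j0}=E_j(p)$, $q_j=v_{jd}$ and $\alpha(e)=e^2/(1+e^2)^2$. Define

$$\Pi(p,v)=\sum_j\Big[\alpha(\hat E_j)\sum_i\|v_{ji}-M_{jis_{ji}}v_{j,i-1}\|^2+\alpha(1-\hat E_j)\|v_j\|^2\Big],\tag{7}$$

where the first term is zero if $\hat E_j=0$.

Let $v_j^*(p)$ be obtained by applying the selected maps to $E_j(p)$, with $v_j^*=0$ where $E_j=0$. Its last entry is $q_j^*(p)$. By Lemma 3(a), $v_j^*=0$ wherever $\hat E_j\ne1$. Hence $\Pi=(v-v^*)^TM(p)(v-v^*)$ for a symmetric matrix $M(p)$. By Lemma 3(b), $M$ and $v^*$ are smooth with moderate derivatives.

One of the two weights in (7) is always at least $4/25$, and every product of consecutive layer maps has operator norm at most $L'$. It follows that $M\succeq\frac4{25}(dL')^{-2}I$. By Lemmas 3(c) and 7, the function

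$$G_1(p,v)=\|p\|^2+\Psi(p,q)+K_1\Pi(p,v)$$

is revealing for a sufficiently large moderate $K_1$.

*Step 2: Rational selectors.* Consider terms of the form

$$\Xi=\frac{e^2Q}{Z(Z+\eta Q)}=\frac1\eta\Big(\frac{e^2}{Z}-\frac{e^2}{Z+\eta Q}\Big).\tag{8}$$

For each triple $(j,i,c)$ take one such term, with

$$e=\hat E_j,\qquad Z=1+e^2+\|s_{ji}-c\|^2/\zeta^2,\qquad Q=\|v_{ji}-M_{jic}v_{j,i-1}\|^2.$$

For each $j$ take one more, with $e=1-\hat E_j$, $Z=1+e^2$ and $Q=\|v_j\|^2$. Put

$$G_2(p,v)=\|p\|^2+\iota\|v\|^2+\Psi(p,q)+K_1\sum\Xi.$$

We choose the tolerances $\iota,\zeta,\eta$ in this order.

Suppose that $\|\nabla G_2\|\le\iota$. We have $\nabla_v\Xi=e^2(Z+\eta Q)^{-2}\nabla_vQ$, with a factor in $[0,1]$. Convexity gives $v^T\nabla_vQ\ge-Q|_{v=0}\ge-1$. Also $|v^T\nabla_v\Psi|\le\Lambda$, because $\partial\Psi/\partial q_j=0$ when $|q_j|>R$. Taking the inner product of $\nabla_vG_2$ with $v$ gives $2\iota\|v\|^2\le\iota\|v\|+\Lambda$. Hence

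$$\|v\|\le1+\sqrt{\Lambda/\iota},\tag{9}$$

with $\Lambda$ independent of $\iota,\zeta,\eta$.

On the region (9), the gradients of $G_2$ and $G_1$ differ in three ways.

- The term $2\iota v$ has norm at most $2\iota+2\sqrt{\Lambda\iota}$.
- At $\eta=0$, the terms with $c=s_{ji}$ and the terms without a selector reproduce (7). In every other term, $\|s_{ji}-c\|$ is locally constant and at least one near the support of $\hat E_j$. Once $\iota$ is fixed, these terms contribute at most $\Lambda\zeta^4$.
- Once $\iota$ and $\zeta$ are fixed, passing from $\eta=0$ to $\eta>0$ contributes at most $\Lambda\eta$.

We make each contribution smaller than a quarter of the tolerance of $G_1$. Then $G_2$ is revealing.

*Step 3: Gates as variables.* Make every gate $z_n$ an independent variable. In (8), replace $E_j,\hat E_j,s_j$ by the corresponding variables. Put $\psi(v,z)=z_{\rm out}+K_1\sum\Xi$, where $z_{\rm out}$ is the variable of the output gate.

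Both fractions on the right of (8) have the form $y_1^2/(1+\|y\|^2)$ with $y$ affine in $(v,z)$. Hence $\psi$ has moderate first and second derivatives everywhere. Let

$$G_3(p,v,z)=\|p\|^2+\iota\|v\|^2+\psi(v,z)+K_2\sum_n(z_n-g_n)^2,$$

where $g_n$ is evaluated at the two variables feeding gate $n$.

The residuals $\epsilon_n=z_n-g_n$ can replace $z$ as global coordinates, since $z$ is recovered from $(p,v,\epsilon)$ by forward substitution. This substitution has moderate first and second derivatives, independent of $K_2$. At $\epsilon=0$ the function $G_3$ equals $G_2$. Lemma 7, applied in these coordinates with $M=I$ and $z^*=0$, shows that $G_3$ is revealing for every sufficiently large moderate $K_2$.

*Step 4: Compact support.* Let $\theta:\mathbb R\to[0,1]$ be a Gevrey cutoff that equals one on $[-20R,20R]$, vanishes outside $[-40R,40R]$, and satisfies $|\theta'|\le1/(10R)$. Obtain $G_4$ from $G_3$ by replacing each $(z_n-g_n)^2$ with

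$$z_n^2+\tilde g_n,\qquad\tilde g_n=\theta(z_n)\,(g_n^2-2z_ng_n).$$

We have $|\partial\tilde g_n/\partial z_n|\le11R$. If $|z_n|\ge20R$, then all gate functions that read $z_n$ vanish nearby. In that case $|\partial G_4/\partial z_n|\ge29RK_2-\Lambda>1$ for large $K_2$. Thus $G_4=G_3$ near every point where $\|\nabla G_4\|\le1$, and $G_4$ is revealing.

Each $\tilde g_n$ comes from a fixed finite set of compactly supported Gevrey functions of three variables. Replace it by the approximation of Lemma 8, so accurately that the gradient of $G_4$ changes everywhere by less than half its tolerance. The resulting function is revealing. Up to an additive constant, it is our $G$.

*Step 5: Counting.* The quadratic part $\|p\|^2+\iota\|v\|^2+K_2\|z\|^2+z_{\rm out}$ equals $\|y_0\|^2$ plus a constant, with $y_0$ as required. For the other terms, put $Z=1+\|y\|^2$ and use

$$-\frac1Z=-\frac{2}{1+\|(1,\sqrt2\,y)\|^2},\qquad\frac1Z=1-\sum_i\frac{y_i^2}Z,\qquad\frac{y_1^2}Z=1-\frac1Z-\sum_{i>1}\frac{y_i^2}Z.$$

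Positive multiples of atoms are atoms. So, up to constants, each term from Lemma 8 is a sum of at most three atoms, whatever its sign. In (8), the term $e^2/Z$ is a sum of $O(\ell)$ atoms that are independent of the strings. The term $-e^2/(Z+\eta Q)$ is a single atom with at most $4L'+O(\ell)$ components, and it depends on at most one string.

In total there are at most $k'\ell^{c}$ atoms and $L'\ell^{c}$ variables, for an absolute constant $c$, uniformly over $k'\le m$, $L'\le L$ and $P\le mL^2$. We can therefore meet the size requirements of the lemma with $k'\ge k/\ell^{O(1)}$ and $L'\ge L/\ell^{O(1)}$. Finally, let $P$ be the largest power of two for which each string fits into $k'L'^2$ bits. ∎

## Appendix E: Proof of Lemma 5

In Steps 1 and 2 the features may be arbitrary moderate real numbers. Put $\beta=12r$ and $u_*=\sqrt{\beta-1}$.

*Step 1: Rank one.* Write the shared vector as $u=(u_0,\lambda\xi)$, where $\lambda$ is a tolerance to be chosen. The map $\bar y_t=y_t(\xi)+(u_0/u_*-1)\,y_t(0)$ is linear in $u$ and equals $y_t(\xi)$ at $u_0=u_*$. Define tasks by

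$$H_0u=(u_0,\sqrt\lambda\,\bar y_0),\quad T_0=(\beta,0),\qquad H_tu=\bar y_t,\quad T_t=\sqrt\lambda\,u_*c_t\quad(1\le t<k).$$

Add tasks with zero data until there are $m-r+1$ tasks. Let $F_1(u,a)$ be the rank-one objective (1), and put $\Phi(u)=\min_aF_1(u,a)$. Let $\phi_t$ be atom $t$ of (6) with $\bar y_t$ in place of $y_t$. Then

$$2\Phi=\|u\|^2+\beta^2-\frac{\beta^2u_0^2}{1+u_0^2+\lambda\|\bar y_0\|^2}+\lambda u_*^2\sum_t\big(\|c_t\|^2+\phi_t\big).\tag{10}$$

Suppose that $\Phi(u)\le\beta^2/4$ and $\|\nabla\Phi(u)\|\le\lambda$. Since $\Phi$ is even, we may assume $u_0\ge0$. The sum in (10) is nonnegative. Hence $\|u\|^2\le\beta^2/2$ and $u_0^2\ge1+\lambda\|\bar y_0\|^2$. It follows that $1\le u_0\le\beta$ and

$$w:=\frac{\beta^2u_0^2}{(1+u_0^2+\lambda\|\bar y_0\|^2)^2}\ge\frac12.$$

The gradient of $2\Phi$ with respect to the coordinates $\lambda\xi$ is

$$2\lambda\xi+w\,\nabla_\xi\|\bar y_0\|^2+u_*^2\sum_t\nabla_\xi\phi_t.\tag{11}$$

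It has norm at most $2\lambda$. Its first and last terms are bounded by $\Lambda$, independently of $\lambda$. Since $w\ge\frac12$ and $y_0$ has a moderate inverse, we get $\|\xi\|\le\Lambda$. Consequently

$$\partial_{u_0}(2\Phi)=2u_0\Big(1-\frac{\beta^2}{(1+u_0^2)^2}\Big)+O(\Lambda\lambda).$$

This gives $|u_0-u_*|\le\Lambda\lambda$ and $|w-u_*^2|\le\Lambda\lambda$. Thus (11) equals $u_*^2\nabla G(\xi)+O(\Lambda\lambda)$, and $\|\nabla G(\xi)\|\le\Lambda\lambda$.

Choose $\lambda$ so that this is below the tolerance of $G$. Let $i_0$ be the coordinate of $u$ that holds $\lambda x_0$. Then

$$\Big|\frac{|u_{i_0}|}{\lambda\Delta}-S_P\Big|<\frac14.\tag{12}$$

The function $F_1$ is 1-strongly convex in $a$, and its Hessian is moderate on the ball of radius $\beta$. Hence $\|\nabla\Phi(u)\|\le\Lambda\|\nabla F_1(u,a)\|$ whenever $F_1(u,a)\le\beta^2/4$. So (12) holds at every point where $F_1\le\beta^2/4$ and $\|\nabla F_1\|$ is below a suitable tolerance.

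At $u=(u_*,0)$, $a_0=u_*$, with all other $a_t=0$, the value of $F_1$ is $\beta-\frac12+O(\Lambda\lambda)$. We also require $\lambda$ to make this at most $\beta-0.4$.

*Step 2: Rank $r$.* Add $r-1$ coordinates and $r-1$ tasks. Split $U$ into old and new rows $U_1,U_2$, and $A$ into old and new columns $A_{(1)},A_{(2)}$. The old tasks have zero features on the new coordinates. Each new task has feature matrix $\operatorname{diag}(\sqrt{K_3}\,I,\,I)$, and the $j$-th has labels $(0,\beta e_j)$. With $\mathcal Q$ denoting the squared loss of the old tasks,

$$F=\mathcal Q(U_1A_{(1)})+\tfrac12\|U_2A_{(2)}-\beta I\|^2+\tfrac{K_3}2\|U_1A_{(2)}\|^2+\tfrac12\|U\|^2+\tfrac12\|A\|^2.$$

Each of the $r$ labels equal to $\beta$ involves its own row of $U$ and its own column of $A$. Since $\frac12(s-\beta)^2+|s|\ge\beta-\frac12$, we have $F^*\ge r(\beta-\frac12)$. Extending the last point of Step 1 block diagonally by $u_*I$ gives value at most $r(\beta-\frac12)+0.1\le1.01F^*$. In particular, $2F^*+1\le\beta^2/4-1$. For $r=1$ this completes the step.

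Let $r>1$, and suppose that $F\le2F^*+1$ and $\|\nabla F\|\le\epsilon$. Put

$$V=U_1A_{(2)},\qquad E=U_2A_{(2)}-\beta I,\qquad N=\nabla\mathcal Q(U_1A_{(1)}).$$

Then $\|U\|,\|A\|\le\beta$ and $\|E\|\le\beta/\sqrt2$. So the least singular value of $U_2A_{(2)}$ is at least one, and $\|N\|$ has a moderate bound $\Lambda_0$ independent of $K_3$. Take $K_3=1+\beta(1+\Lambda_0^2)$, and write $\approx$ for equality up to $\Lambda\epsilon$. The gradients in $U_1$, $U_2$ and $A_{(1)}$ give

$$NA_{(1)}^T+K_3VA_{(2)}^T+U_1\approx0,\qquad EA_{(2)}^T+U_2\approx0,\qquad U_1^TN+A_{(1)}\approx0.\tag{13}$$

The last two relations yield $U_2U_1^T\approx-EV^T$ and $U_2A_{(1)}\approx EV^TN$. Multiplying the first by $U_2^T$ on the right, we obtain

$$K_3V(U_2A_{(2)})^T\approx(I-NN^T)VE^T.$$

By the choice of $K_3$, this forces $V\approx0$. Hence $U_2U_1^T\approx0$ and $U_2A_{(1)}\approx0$.

The $r-1$ singular values of $U_2$ are at least $1/\beta$. Let the unit vector $e$ span its kernel, and put $u=U_1e$ and $a=A_{(1)}^Te$. Then $U_1\approx ue^T$ and $A_{(1)}\approx ea^T$, and (13) gives $\nabla F_1(u,a)\approx0$. Also $F_1(u,a)\le F(U,A)+\Lambda\epsilon$.

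For a small tolerance $\epsilon$, Step 1 therefore applies. By (12), $S_P$ is the integer nearest to the norm of row $i_0$ of $U$ divided by $\lambda\Delta$.

*Step 3: Sigmoid features.* The instance now has at most $L-1$ coordinates, and task $t$ has $n_t\le L$ samples. Let $\Omega$ have $L$ rows and one column for each of these coordinates, the columns being orthonormal and orthogonal to the all-ones vector $\mathbf 1$. For a small tolerance $c$, put

$$H_t'=\frac12\mathbf 1\mathbf 1^T+\frac c{\sqrt2}\begin{bmatrix}H_t\\-H_t\end{bmatrix}\Omega^T,\qquad T_t'=\frac1{c\sqrt2}\begin{bmatrix}T_t\\-T_t\end{bmatrix}.$$

All entries of $H_t'$ lie in $(0,1)$, so it is a feature matrix by Assumption 1. The labels are moderate, each task has at most $2L$ samples, and (a) holds.

Write the variables as $U'=\Omega U/c+U_\perp$, with $\Omega^TU_\perp=0$, and $A'=A/c$. The new objective is

$$F'(U',A')=c^{-2}F(U,A)+\frac12\|U_\perp\|^2+\sum_t\frac{n_t}4\big(\mathbf 1^TU_\perp A_t'\big)^2.$$

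Thus $\min F'=c^{-2}F^*$, and (c) follows from Step 2.

Now let $(U',A')$ satisfy (2) for $F'$. Then $F(U,A)\le2F^*+1$, and $\|A'\|$ is moderate. The last two terms of $F'$ form a quadratic form in $U_\perp$ with Hessian at least $I$, so $\|U_\perp\|\le2^{-B}$. Consequently $\|\nabla F(U,A)\|\le\Lambda2^{-B}$. For $B$ above a fixed power of $\ell$, Step 2 recovers $S_P$ from $U=c\,\Omega^TU'$. This proves (b). ∎

## Appendix F: Proof of Lemma 6

We use region growing [16]. Let $\Theta$ be the maximum of $\min\{|\mathcal A|,|\mathcal B|\}\operatorname{dist}(\mathcal A,\mathcal B)$ over disjoint nonempty vertex sets. Shrinking the larger set does not decrease the distance, so it suffices to prove $\sigma(\mathcal G)=O(\Theta\log m)$. Put $s=8\Theta/m$.

Repeat the following until no vertex remains, measuring all distances in $\mathcal G$. Pick a remaining vertex $v$, and let $n_i$ count the remaining vertices within distance $is$ of $v$. Take the least $i$ with $n_{i+1}\le2n_i$, so that $i\le\log_2m$. Declare the $n_i$ vertices a cluster, and delete the $n_{i+1}$ vertices.

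The clusters contain at least $m/2$ vertices in total, and any two are more than $s$ apart. If each had at most $m/8$ vertices, they could be grouped into two sets of size at least $m/8$. This contradicts the definition of $\Theta$. So some cluster $\mathcal C$ has more than $m/8$ vertices.

Order all vertices by decreasing distance from $\mathcal C$. Comparing $\mathcal C$ with the first $j$ vertices shows that the $j$-th distance is at most $8\Theta/j$. Summing the distances to the center of $\mathcal C$ gives

$$\sigma(\mathcal G)\le ms\log_2m+\sum_{j=1}^m\frac{8\Theta}j=O(\Theta\log m).\qquad∎$$

## References

[1] Y. Ye, M. Xiao, and M. Skoglund, "Decentralized multi-task learning based on extreme learning machines," arXiv:1904.11366, 2019.

[2] G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, "Extreme learning machine: Theory and applications," *Neurocomputing*, vol. 70, 2006.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729, 2018.

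[4] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[5] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[6] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024, arXiv:2403.19146.

[8] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proc. STOC*, 2019, arXiv:1804.02676.

[9] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," in *Proc. FOCS*, 2020, arXiv:2011.06660.

[10] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

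[11] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," in *Proc. SODA*, 2017.

[12] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," arXiv:1904.13056, 2019.

[13] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024.

[14] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," in *Proc. FOCS*, 2014.

[15] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Ann. Probab.*, vol. 11, 1983.

[16] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.
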